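# Comprehension and Unambiguous Formulae: A Short Completeness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Ros axiomatized the modalities "knows" and "comprehends" over epistemic models with meanings. This paper gives a short proof that their system is strongly complete. The proof replaces their technique of perfect confirming sets with one fixed set of formulae: those that every agent provably comprehends. It also shows that one of the ten axioms is redundant.

## Introduction

An ambiguous sentence can often be understood by someone who knows enough about the situation. Suppose that a laboratory robot is asked whether a sample "is stored below zero", and the scale, Celsius or Fahrenheit, is not named. If the sample might be in a cooler kept at −10°C, which is 14°F, then the robot cannot tell what is being asked, because the two readings give opposite answers there. Now suppose the robot knows that the sample is either in a refrigerator at 4°C or in a freezer at −80°C. It still does not know the answer, but it comprehends the sentence. Indeed, it knows the sentence to be equivalent to an unambiguous one: "the sample is in the freezer".

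Naumov and Ros (2021) formalized this kind of comprehension as a modality and gave a sound and complete logical system for it. The difficult step in their completeness proof is to witness a failure of comprehension by two maximal consistent sets that are meanings in the same state and disagree on a given formula. They prepare a common part of the two sets in advance, using three auxiliary notions: comprehensible, confirming, and perfect confirming sets.

In this paper we follow the robot's example instead. We call a formula *unambiguous* if every agent provably comprehends it, and we let two meanings share a state when they agree on all unambiguous formulae. Because this set of formulae is fixed, the two witnesses can be chosen one after the other, by two direct applications of Lindenbaum's lemma. We obtain strong completeness for the original language, axioms, and class of models, assuming only standard facts of propositional logic.

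The next two sections recall the models and the language. We then discuss earlier work, list the axioms, and verify their soundness. The section after that contains the entire proof of completeness.

## Epistemic Model with Meanings

The definitions in this section and the next are those of Naumov and Ros (2021). Throughout, $\mathcal A$ is a countable set of agents, and the set of propositional variables is also countable.

**Definition 1.** *An epistemic model with meanings consists of*

1. *a set $W$ of states,*
2. *an equivalence relation $\sim_a$ on $W$ for every agent $a\in\mathcal A$,*
3. *a set $M_w$ of meanings for every state $w\in W$,*
4. *a set $\pi_w(p)\subseteq M_w$ for every state $w\in W$ and every propositional variable $p$.*

Different states may have meanings in common. In the laboratory example, the states are the possible locations of the sample, and each of them has the meanings "Celsius" and "Fahrenheit". If $p$ stands for "the sample is stored below zero", then $\pi_w(p)$ contains both meanings for the freezer, only "Celsius" for the cooler, and neither for the refrigerator.

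## Syntax and Semantics

The set $\Phi$ of formulae is generated by the grammar
$$\varphi := p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_a\varphi\mid\mathsf C_a\varphi .$$
The modalities $\mathsf K_a$ and $\mathsf C_a$ express the knowledge and the comprehension of agent $a$. The symbols $\wedge$, $\leftrightarrow$, and $\top$ are the usual abbreviations, and the empty conjunction is $\top$.

**Definition 2.** *For a state $w\in W$ and a meaning $m\in M_w$,*

1. *$(w,m)\Vdash p$ iff $m\in\pi_w(p)$,*
2. *$(w,m)\Vdash\neg\varphi$ iff $(w,m)\nVdash\varphi$,*
3. *$(w,m)\Vdash\varphi\to\psi$ iff $(w,m)\nVdash\varphi$ or $(w,m)\Vdash\psi$,*
4. *$(w,m)\Vdash\mathsf K_a\varphi$ iff $(u,m')\Vdash\varphi$ whenever $w\sim_a u$ and $m'\in M_u$,*
5. *$(w,m)\Vdash\mathsf C_a\varphi$ iff $(u,m')\Vdash\varphi$ implies $(u,m'')\Vdash\varphi$ whenever $w\sim_a u$ and $m',m''\in M_u$.*

Call a formula *constant* in state $u$ if it has the same truth value under all meanings in $M_u$. Item 5 then says that $\varphi$ is constant in every state that agent $a$ cannot distinguish from $w$. In our example, $p$ is constant in every state except the cooler. Thus, the robot comprehends $p$ exactly when it can rule out the cooler.

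## Literature Review

The closest work is the original proof by Naumov and Ros (2021), and we are not aware of any other proof of their theorem. Our account of it follows the overview in their paper. They take meanings to be maximal consistent sets and put $m\equiv m'$ when $\mathsf C_a\varphi\in m$ and $\varphi\in m$ together always imply $\varphi\in m'$. States are the classes of $\equiv$, and indistinguishability is shown to be well defined on these classes. To falsify $\mathsf C_a\varphi$, they show that a certain set is confirming, prove that confirming sets extend to perfect confirming sets, and check that the result is consistent both with $\varphi$ and with $\neg\varphi$. Only then do they apply Lindenbaum's lemma.

We keep their use of maximal consistent sets as meanings. In fact, by Lemma 3 below, our condition for two meanings to share a state is equivalent to theirs. The difference is that their condition refers to formulae that depend on the very sets being constructed, while ours refers to a set known in advance. This removes the three auxiliary notions and the extension argument. We also avoid the quotient by letting states share meanings.

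Two other ingredients are classical. Knowledge is handled as in the usual canonical model for S5 (Blackburn, de Rijke, and Venema 2001, Chapter 4). The device in Lemma 5, which collects the consequences of a formula in a restricted class and then uses compactness twice, comes from the proofs of preservation theorems in model theory (Chang and Keisler 1990, Section 3.2).

Modalities that express agreement on a truth value have been studied in logics of non-contingency (Humberstone 1995; Kuhn 1995; Fan, Wang, and van Ditmarsch 2015) and in the more general logic of agreement (Humberstone 2002). Comprehension can also be seen as a bundle of knowledge and non-contingency. Ding and Yang (2026) develop a general theory of bundled modalities, but comprehension is not among the three that they axiomatize. We use no results from these five papers.

## Axioms

The system of Naumov and Ros has as axioms all propositional tautologies in language $\Phi$ and all instances of the following schemes, whose original names we keep:

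1. Truth: $\mathsf K_a\varphi\to\varphi$,
2. Negative Introspection: $\neg\mathsf K_a\varphi\to\mathsf K_a\neg\mathsf K_a\varphi$,
3. Distributivity: $\mathsf K_a(\varphi\to\psi)\to(\mathsf K_a\varphi\to\mathsf K_a\psi)$,
4. Comprehension of Known: $\mathsf K_a\varphi\to\mathsf C_a\varphi$,
5. Introspection of Comprehension: $\mathsf C_a\varphi\to\mathsf K_a\mathsf C_a\varphi$,
6. Comprehension of Negation: $\mathsf C_a\varphi\to\mathsf C_a\neg\varphi$,
7. Comprehension of Implication: $\mathsf C_a\varphi\to(\mathsf C_a\psi\to\mathsf C_a(\varphi\to\psi))$,
8. Substitution: $\mathsf K_a(\varphi\leftrightarrow\psi)\to(\mathsf C_a\varphi\to\mathsf C_a\psi)$,
9. Comprehension of Comprehension: $\mathsf C_a\mathsf C_b\varphi$,
10. Incomprehensible: $\mathsf C_a(\mathsf C_b\varphi\to\varphi)$.

The inference rules are Modus Ponens and Necessitation, which infers $\mathsf K_a\varphi$ from $\varphi$. The notation $\vdash\varphi$ means that $\varphi$ is a theorem of the system. The notation $X\vdash\varphi$ means that $\varphi$ follows from theorems and members of $X$ by Modus Ponens alone.

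## Soundness

Soundness is due to Naumov and Ros. We include a condensed verification to keep the paper self-contained.

**Theorem 1.** *If $X\vdash\varphi$, and $(w,m)\Vdash\chi$ for each $\chi\in X$ in an epistemic model with meanings, then $(w,m)\Vdash\varphi$.*

**Proof.** Modus Ponens preserves truth and Necessitation preserves validity, so it suffices to check the axioms. Axioms 1 and 3 follow from item 4 of Definition 2 and the reflexivity of $\sim_a$. The truth values of $\mathsf K_a\varphi$ and $\mathsf C_a\varphi$ at $(w,m)$ depend only on the $\sim_a$-class of $w$, which gives axioms 2, 5, and 9.

The formulae constant in a state include those true under all of its meanings. They are closed under negation, under implication, and under passing to a formula with the same truth values in that state. This gives axioms 4, 6, 7, and 8.

For axiom 10, consider any state $u$. If $\mathsf C_b\varphi$ is false under all meanings in $M_u$, then $\mathsf C_b\varphi\to\varphi$ is true under all of them. Otherwise, $\varphi$ is constant in $u$ because $u\sim_b u$, and $\mathsf C_b\varphi$ is always constant. In both cases $\mathsf C_b\varphi\to\varphi$ is constant in $u$. $\Box$

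## Completeness

We use three standard facts of propositional logic.

- *Deduction lemma:* if $X\cup Y\vdash\varphi$, then $X\vdash\theta\to\varphi$ for some conjunction $\theta$ of finitely many members of $Y$.
- *Lindenbaum's lemma:* if $X\nvdash\varphi$, then some maximal consistent set includes $X$ and does not contain $\varphi$.
- A maximal consistent set is closed under $\vdash$ and contains exactly one of $\varphi$ and $\neg\varphi$ for each formula $\varphi$.

**Definition 3.** *The set of unambiguous formulae is*
$$U=\{\theta\in\Phi\mid\ \vdash\mathsf C_a\theta\text{ for every agent }a\in\mathcal A\}.$$

**Lemma 1.** *Set $U$ contains every formula of the form $\mathsf C_b\varphi\to\varphi$ and is closed under negation and finite conjunctions.*

**Proof.** The first claim is the Incomprehensible axiom. By the Comprehension of Negation and the Comprehension of Implication axioms, $U$ is closed under $\neg$ and $\to$, and hence under $\wedge$. Finally, $\top\in U$ by Necessitation and the Comprehension of Known axiom. $\Box$

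For a set of formulae $w$, let $\mathsf K_a^{-1}w=\{\psi\mid\mathsf K_a\psi\in w\}$.

**Definition 4.** *The canonical model is given by*

1. *$W$ is the set of all maximal consistent sets of formulae,*
2. *$w\sim_a u$ iff $\mathsf K_a^{-1}w\subseteq u$,*
3. *$M_w=\{m\in W\mid m\cap U=w\cap U\}$,*
4. *$\pi_w(p)=\{m\in M_w\mid p\in m\}$.*

Each maximal consistent set serves both as a state and as a meaning, and $w\in M_w$. The next lemma is the usual one for S5. In particular, it shows that Definition 4 specifies an epistemic model with meanings.

**Lemma 2.** *Each $\sim_a$ is an equivalence relation. Moreover, if $w\in W$ and $\mathsf K_a^{-1}w\vdash\varphi$, then $\mathsf K_a\varphi\in w$.*

**Proof.** The relation is reflexive by the Truth axiom, so it suffices to show that $w\sim_a u$ and $w\sim_a v$ imply $u\sim_a v$. Let $\mathsf K_a\psi\in u$. Then $\neg\mathsf K_a\psi\notin u$, so $\mathsf K_a\neg\mathsf K_a\psi\notin w$. Hence, $\mathsf K_a\psi\in w$ by the Negative Introspection axiom, and so $\psi\in v$.

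If $\mathsf K_a^{-1}w\vdash\varphi$, then $\vdash\psi_1\to(\dots\to(\psi_n\to\varphi)\dots)$ for some $n\ge 0$ and some $\mathsf K_a\psi_1,\dots,\mathsf K_a\psi_n\in w$. Necessitation and $n$ applications of the Distributivity axiom give $\mathsf K_a\varphi\in w$. $\Box$

**Lemma 3.** *If $m\in M_w$ and $\mathsf C_a\varphi\in w$, then $\varphi\in m$ iff $\varphi\in w$.*

**Proof.** If $\varphi\in m$, then $\mathsf C_a\varphi\to\varphi$ belongs to $m$. By Lemma 1, it belongs to $m\cap U=w\cap U$. Thus, $\varphi\in w$ by Modus Ponens. If $\neg\varphi\in m$, then the same argument gives $\neg\varphi\in w$, because $\mathsf C_a\neg\varphi\in w$ by the Comprehension of Negation axiom. $\Box$

**Lemma 4.** *If $m\in M_w$, then $w\sim_a m$ for every agent $a$.*

**Proof.** Let $\mathsf K_a\varphi\in w$. The Truth and the Comprehension of Known axioms give $\varphi\in w$ and $\mathsf C_a\varphi\in w$. Thus, $\varphi\in m$ by Lemma 3. $\Box$

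The next lemma takes the place of perfect confirming sets.

**Lemma 5.** *If $w\in W$ and $\mathsf C_a\varphi\notin w$, then there are $u\in W$ and $m\in M_u$ such that $w\sim_a u$, $\varphi\notin u$, and $\varphi\in m$.*

**Proof.** Consider the unambiguous consequences of $\varphi$:
$$T=\{\theta\in U\mid\ \vdash\varphi\to\theta\}.$$
By Lemma 1, set $T$ is closed under finite conjunctions.

First, we show that $\mathsf K_a^{-1}w\cup T\nvdash\varphi$. Otherwise, by the deduction lemma, $\mathsf K_a^{-1}w\vdash\theta\to\varphi$ for some $\theta\in T$. Since also $\vdash\varphi\to\theta$, Lemma 2 gives $\mathsf K_a(\theta\leftrightarrow\varphi)\in w$. But $\mathsf C_a\theta\in w$ because $\theta\in U$. Hence, $\mathsf C_a\varphi\in w$ by the Substitution axiom, a contradiction. By Lindenbaum's lemma, there is therefore $u\in W$ such that $w\sim_a u$, $T\subseteq u$, and $\varphi\notin u$.

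Second, we show that $u\cap U\nvdash\neg\varphi$. Otherwise, by the deduction lemma and Lemma 1, $\vdash\theta\to\neg\varphi$ for some $\theta\in u\cap U$. Then $\vdash\varphi\to\neg\theta$ and $\neg\theta\in U$. Hence, $\neg\theta\in T\subseteq u$, which contradicts $\theta\in u$. By Lindenbaum's lemma, there is therefore $m\in W$ such that $u\cap U\subseteq m$ and $\varphi\in m$.

Finally, if $\theta\in U\setminus u$, then $\neg\theta\in u\cap U\subseteq m$, so $\theta\notin m$. Thus, $m\cap U=u\cap U$, that is, $m\in M_u$. $\Box$

**Lemma 6.** *$(w,m)\Vdash\varphi$ iff $\varphi\in m$, for every formula $\varphi$, state $w\in W$, and meaning $m\in M_w$.*

**Proof.** We use induction on $\varphi$. The case of a propositional variable is item 4 of Definition 4. The cases of negation and implication hold because $m$ is a maximal consistent set. For the modal cases, note that $w\sim_a m$ by Lemma 4. Thus, by Lemma 2, the conditions $w\sim_a u$ and $m\sim_a u$ are interchangeable.

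Suppose that $\mathsf K_a\psi\in m$. If $m\sim_a u$ and $m'\in M_u$, then $m\sim_a m'$ by Lemma 4 and transitivity. Hence, $\psi\in m'$, and $(u,m')\Vdash\psi$ by the induction hypothesis. Therefore, $(w,m)\Vdash\mathsf K_a\psi$.

Suppose that $\mathsf K_a\psi\notin m$. Then $\mathsf K_a^{-1}m\nvdash\psi$ by Lemma 2. Lindenbaum's lemma gives $u\in W$ such that $m\sim_a u$ and $\psi\notin u$. By the induction hypothesis, $(u,u)\nVdash\psi$. Therefore, $(w,m)\nVdash\mathsf K_a\psi$.

Suppose that $\mathsf C_a\psi\in m$. If $m\sim_a u$, then $\mathsf C_a\psi\in u$ by the Introspection of Comprehension axiom. By Lemma 3, formula $\psi$ belongs either to all members of $M_u$ or to none. By the induction hypothesis, $\psi$ is constant in $u$. Therefore, $(w,m)\Vdash\mathsf C_a\psi$.

Suppose that $\mathsf C_a\psi\notin m$. Lemma 5 gives $u\in W$ and $m'\in M_u$ such that $m\sim_a u$, $\psi\notin u$, and $\psi\in m'$. By the induction hypothesis, $(u,m')\Vdash\psi$ and $(u,u)\nVdash\psi$. Therefore, $(w,m)\nVdash\mathsf C_a\psi$. $\Box$

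**Theorem 2 (strong completeness).** *For any set $X\subseteq\Phi$ and any formula $\varphi\in\Phi$, if $X\nvdash\varphi$, then some epistemic model with meanings has a state $w$ and a meaning $m\in M_w$ such that $(w,m)\Vdash\chi$ for each $\chi\in X$ and $(w,m)\nVdash\varphi$.*

**Proof.** By Lindenbaum's lemma, the canonical model has a state $w$ such that $X\subseteq w$ and $\varphi\notin w$. Take $m=w$ and apply Lemma 6. $\Box$

**Corollary 1.** *The Comprehension of Comprehension axiom is derivable from the other axioms.*

**Proof.** This axiom is not used in the present section, so Theorem 2 holds, with the same proof, for the system without it. Every instance of the axiom is valid by Theorem 1, and hence provable in that smaller system. $\Box$

## Conclusion

We have proved the strong completeness of the logic of comprehension and knowledge using one auxiliary notion, that of an unambiguous formula, and have shown that nine of its ten axioms suffice.

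The proof also explains the role of the Incomprehensible axiom, which Naumov and Ros so named because they lacked an intuition for it. An agent $a$ who comprehends $\varphi$ knows that she does, and so she knows $\varphi$ to be equivalent to $\mathsf C_a\varphi\to\varphi$. The axiom says that this paraphrase is unambiguous. Together with the Substitution axiom, it makes the robot's situation the general one: an agent comprehends a formula exactly when she knows it to be equivalent to an unambiguous formula.
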